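# Accelerated composite federated learning with a fixed number of local steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Hu and Johansson introduced a drift-corrected algorithm for composite federated learning. For losses with condition number $\kappa$, their guarantee takes order $\kappa^2$ rounds and leaves a residual error even with exact gradients. We show that their algorithm, unchanged, reaches any accuracy $\varepsilon$ in $O(\kappa\log\frac1\varepsilon)$ rounds for every closed convex regularizer, and has linear speedup with stochastic gradients. Our main result is that a one-line change lowers the count to $O(\sqrt\kappa\log\frac1\varepsilon)$, using a fixed number of plain local gradient steps, exact or stochastic. Without a regularizer, the change has no effect and the method is SCAFFOLD. Hence SCAFFOLD itself is accelerated on general strongly convex losses with arbitrarily heterogeneous data. We also determine the leading constant of the rate.

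## 1. Introduction

In federated learning (FL), $n$ workers keep their own data and train a common model through a server. Since communication is expensive, each worker takes $\tau$ gradient steps of size $\eta$ between exchanges [3]. When the workers' data differ, these steps drift toward different minimizers, and a correction term is needed [4].

We study the composite problem

$$
\min_{x\in\mathbb R^d}\ f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$

Each loss $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$. The convex function $g$ may encode a penalty or a constraint. The losses need not resemble one another.

Zhang, Hu and Johansson [1] solve (1) by exchanging models before the proximal operator is applied. Let $\eta_g$ be the server step size and $\tilde\eta=\eta\eta_g\tau$. For $\eta_g=\sqrt n$ and $\tilde\eta\le\mu/(150L^2)$, their main theorem gives the contraction factor $1-\mu\tilde\eta/3$ per round and the residual

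$$
\frac{30\tilde\eta\sigma^2}{\mu n\tau b}+\frac{21\tilde\eta B_g^2}{\mu n}.
$$

Here $\sigma^2/b$ bounds the gradient variance and $B_g$ bounds the subgradients of $g$. Their experiments suggest that the second term is unnecessary.

A further limitation is shared by later analyses of such methods: they require $\eta\tau=O(1/L)$. A whole round then moves about as far as one gradient step, so no choice of $\tau$ gives a bound below order $\kappa$ rounds.

### 1.1 Contribution

Our main result, Theorem 3.5, removes the restriction on $\eta\tau$. In the local proximal step of [1], we replace $g$ by an affine minorant that every worker already knows. With exact gradients and $\eta=1/L$, the resulting method needs

$$
O\big((\kappa/\tau+\tau)\log(1/\varepsilon)\big)
$$

rounds for every fixed $\tau$. At $\tau=\lceil\sqrt\kappa\rceil$, its contraction factor is $1-(2-o(1))/\sqrt\kappa$, and the constant $2$ is sharp. With stochastic gradients and any fixed batch size, $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds still suffice when $\tau$ is large enough.

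For $g=0$, the theorem applies to the algorithm of [1] and to SCAFFOLD with its Option II control variates and full participation. To our knowledge, it is the first accelerated guarantee for either method beyond quadratic losses.

Theorem 3.4 treats the unchanged algorithm with general $g$. It removes $B_g$ from both the assumptions and the bound, and raises the admissible step size to $\tilde\eta\le1/(4L)$.

### 1.2 Related Work

**Smooth FL Problems.** For general strongly convex losses, the analyses of SCAFFOLD and its relatives in [4, 6, 7, 8] assume $\eta\tau=O(1/L)$. An arbitrary number of local steps is covered for quadratics in [9]. Tovmasyan et al. [10] allow longer rounds under Hessian similarity, for the version of SCAFFOLD that computes separate control gradients (Option I).

Local methods have reached $\sqrt\kappa$ rounds in two other ways. ProxSkip [11] communicates at random times, and its proof relies on that randomness. Splitting and primal-dual methods [12, 13] approximately solve a regularized subproblem in each round.

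**Composite FL Problems.** Federated dual averaging [5] preceded [1]. The nonconvex sequel [2] to [1] retains a $B_g$ residual. FedNMap [14] removes this residual with a different algorithm and proves linear speedup under a Polyak–Łojasiewicz condition, again for $\eta\tau=O(1/L)$. REC-FedDyn [15] reaches $\sqrt\kappa$ rounds by solving local subproblems to a relative tolerance, and it requires exact gradients.

The table lists the rounds needed for $\mathbb E\|x-x^\star\|^2\le\varepsilon$, up to constants and logarithms, with $N=\sigma^2/(\mu^2b\varepsilon)$. For [14], we convert the leading terms of its objective bound using strong convexity.

| Result | Local work | Rounds |
|---|---|---|
| Zhang et al. [1] | $\tau$ steps | $\kappa^2+N/(n\tau)+B_g^2/(\mu^2n\varepsilon)$ |
| FedNMap [14] | $\tau$ steps | $\kappa+\kappa N/(n\tau)$ |
| ProxSkip [11] | random number of steps | $\sqrt\kappa+\sqrt N$, in expectation |
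| REC-FedDyn [15] | subproblem solver | $\sqrt\kappa$, for $\sigma=0$ only |
| Theorem 3.4 | $\tau$ steps | $\kappa+N/(n\tau)$ |
| Theorem 3.5 | $\tau$ steps | $\sqrt\kappa+(\kappa+N)/\tau$ |

The table concerns methods with local updates. The order $\sqrt\kappa$ is optimal for a broad class of distributed algorithms [16]. Accelerated minibatch methods, which make no local updates, attain the worst-case optimal $\sqrt\kappa+N/(n\tau)$ [17, 18]. Theorem 3.5 matches this when $\tau\gtrsim\sqrt\kappa+N/\sqrt\kappa$, but its noise term lacks the factor $1/n$. With exact gradients, the accelerated inner solvers of [13, 15] also use fewer local gradients than plain steps do.

**Notation.** Norms are Euclidean, and $x^\star$ is the solution of (1). We write $P_{\gamma g}(w)=\arg\min_u\{\gamma g(u)+\frac12\|u-w\|^2\}$. The *length* of a round is $T=\eta\tau$, so $\tilde\eta=\eta_gT$.

## 2. Proposed Algorithm

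Algorithm 1 has two rules for forming the local model. Rule P (proximal) gives exactly the algorithm of [1]. Rule A (affine) is the modification.

> **Algorithm 1.** Input: $R,\tau,\eta,\eta_g,\bar x^1$. Set $c_i^1=0$ for all $i$. For $r=1,\dots,R$:
>
> 1. Each worker computes $x^r=P_{\tilde\eta g}(\bar x^r)$ and $s^r=(\bar x^r-x^r)/\tilde\eta$, and sets $\hat z_{i,0}^r=z_{i,0}^r=x^r$.
> 2. For $t=0,\dots,\tau-1$, worker $i$ draws a batch $\mathrm B_{i,t}^r$ of size $b$ and sets
> $$\hat z_{i,t+1}^r=\hat z_{i,t}^r-\eta\big(\nabla f_i(z_{i,t}^r;\mathrm B_{i,t}^r)+c_i^r\big),$$
> $$z_{i,t+1}^r=\begin{cases}P_{(t+1)\eta g}(\hat z_{i,t+1}^r)&\text{(Rule P)},\\ \hat z_{i,t+1}^r-(t+1)\eta s^r&\text{(Rule A)}.\end{cases}$$
> 3. The server collects the vectors $\hat z_{i,\tau}^r$ and broadcasts $\bar x^{r+1}=x^r+\eta_g\big(\frac1n\sum_i\hat z_{i,\tau}^r-x^r\big)$.
> 4. Worker $i$ sets $c_i^{r+1}=(x^r-\bar x^{r+1})/\tilde\eta-G_i^r$, where $G_i^r=\frac1\tau\sum_{t<\tau}\nabla f_i(z_{i,t}^r;\mathrm B_{i,t}^r)$.
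>
> Output: $x^{R+1}=P_{\tilde\eta g}(\bar x^{R+1})$.

Let $\bar G^r=\frac1n\sum_iG_i^r$. Appendix 6.1 verifies that both rules satisfy

$$
\sum_ic_i^r=0,\qquad \bar x^{r+1}=x^r-\tilde\eta\bar G^r,\qquad c_i^{r+1}=\bar G^r-G_i^r. \tag{2}
$$

**Linearizing the regularizer.** The optimality condition of the proximal operator gives $s^r\in\partial g(x^r)$. Rule A is therefore Rule P applied to the minorant $g(x^r)+\langle s^r,\cdot-x^r\rangle$. The two rules coincide when $g$ is affine. Omitting the local proximal step without adding $s^r$ would produce incorrect fixed points, as noted in [15]. A frozen subgradient also appears in FedNMap [14], which keeps the local proximal steps as well.

**Cost of a round.** Both rules send one $d$-dimensional vector in each direction per worker. Rule A needs one proximal evaluation per worker and round, whatever the value of $\tau$. Its output is still a proximal point, although its local iterates may leave the domain of $g$.

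**Relation to ProxSkip.** Under Rule A with $\eta_g=1$, the vector $-(c_i^r+s^r)$ acts as the control variate of ProxSkip [11]. The method is ProxSkip for the consensus form of (1), with a periodic schedule in place of the coin flips. Our contribution is the analysis of that schedule.

## 3. Analysis

Proofs for this section are in the Appendix.

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.

**Assumption 3.2.** The function $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

**Assumption 3.3.** Given everything before local step $t$ of round $r$, the errors $\xi_{i,t}^r=\nabla f_i(z_{i,t}^r;\mathrm B_{i,t}^r)-\nabla f_i(z_{i,t}^r)$ are independent across workers, with mean zero and second moment at most $\sigma^2/b$.

We track the error in the model together with the error in the corrections:

$$
e_i^r=c_i^r+s^r+\nabla f_i(x^\star),\qquad
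\Omega_\theta^r=\|x^r-x^\star\|^2+\frac\theta n\sum_i\|e_i^r\|^2. \tag{3}
$$

Every weight used below satisfies $\theta\le\tilde\eta^2$. For such weights, Lemma 6.1 gives $\Omega_\theta^1\le\frac1n\sum_i\|\bar x^1-x^\star+\tilde\eta\nabla f_i(x^\star)\|^2$.

**Theorem 3.4 (short rounds, either rule).** *Let Assumptions 3.1–3.3 hold. Suppose $\eta_g\ge1$ and $\tilde\eta\le1/(4L)$, and put $\theta=2\tilde\eta LT^2$. Then*

$$
\mathbb E\,\Omega_\theta^{R+1}\le(1-\mu\tilde\eta)^R\,\Omega_\theta^1+\frac{\tilde\eta\sigma^2}{\mu\tau b}\left(\frac2n+\frac{6L\tilde\eta}{\eta_g^2}\right).
$$

For the choice $\eta_g=\sqrt n$ made in [1], the residual is at most $3.5\,\tilde\eta\sigma^2/(\mu n\tau b)$, which vanishes with exact gradients. Constraints may be active at the solution. The condition $\nabla f(x^\star)=0$, which [1] uses to remove $B_g$ for indicator functions, is not needed.

**Theorem 3.5 (rounds of any length).** *Let Assumptions 3.1–3.3 hold. Use Rule A with $\eta_g=1$, $\eta\le1/L$ and any integer $\tau\ge1$. Put*

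$$
\Psi^r=\Omega_{T^2}^r,\qquad \rho=\frac{\mu T}{1+\mu LT^2}.
$$

*(a) If $\sigma=0$, then $\Psi^{r+1}\le(1-\rho)\Psi^r$ for every $r$.*

*(b) For every $\sigma\ge0$,*

$$
\mathbb E\,\Psi^{R+1}\le\Big(1-\frac\rho5\Big)^R\Psi^1+17\,(1+\mu LT^2)\big(1+\ln(1+LT)\big)\frac{\eta\sigma^2}{\mu b}.
$$

*(c) If $\sigma=0$, $\eta=1/L$ and $\tau=\lceil\sqrt\kappa\rceil$, then*

$$
\Psi^{r+1}\le\left(1-\frac2{\sqrt\kappa}+\frac{18(1+\ln\tau)}{\kappa}\right)\Psi^r.
$$

For $\eta=1/L$ we have $1/\rho=\kappa/\tau+\tau$. The bound on the number of rounds thus falls in proportion to $1/\tau$ until $\tau$ reaches $\sqrt\kappa$.

The function $\Psi^r$ is the Lyapunov function of ProxSkip [11]. Our proof does not bound how far the workers drift. Each worker runs gradient descent on its loss plus a linear term, and a last-iterate bound for that run contains exactly the cross term needed to complete the square in $\Psi^{r+1}$. We then show that the remaining nonnegative terms are at least a fixed fraction of that square.

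**Corollary 3.6.** *Let Assumptions 3.1–3.3 hold. Fix $\tau,b,\varepsilon$, and put $N=\sigma^2/(\mu^2b\varepsilon)$ and $\ell_\kappa=1+\ln(1+\sqrt\kappa)$. Each of the following choices gives $\mathbb E\|x^{R+1}-x^\star\|^2\le\varepsilon$.*

*(i) Either rule, with $\eta_g=\sqrt n$, $\tilde\eta=\min\{\frac1{4L},\frac{n\tau}{7\mu N}\}$, $\theta$ as in Theorem 3.4, and*

$$
R\ge\max\Big\{4\kappa,\frac{7N}{n\tau}\Big\}\ln\frac{2\Omega_\theta^1}\varepsilon.
$$

*(ii) Rule A, with $\eta_g=1$, $\eta=\min\{\frac1L,\frac1{\tau\sqrt{\mu L}},\frac1{68\ell_\kappa\mu N}\}$, and*

$$
R\ge10\max\Big\{\sqrt\kappa,\frac\kappa\tau,\frac{68\ell_\kappa N}\tau\Big\}\ln\frac{2\Psi^1}\varepsilon.
$$

## 4. An Exactly Solvable Example

We test the sharpness of Theorem 3.5 on a family whose iterates have a closed form. Let $d=1$, $g=0$, $\sigma=0$, $\eta_g=1$, and

$$
f_i(x)=\frac\lambda2x^2+\alpha_ix,\qquad \lambda\in[\mu,L],\qquad \sum_i\alpha_i=0.
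$$

Then $x^\star=0$, $e_i^1=\alpha_i$ and $\sum_ie_i^r=0$. With $a=(1-\eta\lambda)^\tau$, the local updates end at $z_{i,\tau}^r=ax^r-(1-a)e_i^r/\lambda$. Steps 3 and 4 give

$$
x^{r+1}=ax^r,\qquad e_i^{r+1}=e_i^r+\frac{z_{i,\tau}^r-x^{r+1}}T=\Big(1-\frac{1-a}{\lambda T}\Big)e_i^r. \tag{4}
$$

**Proposition 4.1.** *Let $n\ge2$, $\eta\le1/L$, $\tau\ge1$ and $\chi=\min\{\mu T,1/(LT)\}$. For some member of this family and some starting point, $\Psi^{r+1}\ge(1-\chi)^2\Psi^r>0$ for all $r$.*

*Proof.* Note that $\chi\le\kappa^{-1/2}<1$. If $\chi=\mu T$, take $\lambda=\mu$, all $\alpha_i=0$ and $x^1\ne0$. Bernoulli's inequality gives $a\ge1-\chi$. Otherwise take $\lambda=L$, $x^1=0$ and some $\alpha_i\neq0$. Since $a\ge0$, the factor multiplying $e_i^r$ in (4) is at least $1-\chi$. ∎

Since $\chi\le2\rho$, the value $\rho$ in Theorem 3.5(a) is within a factor $4$ of the best possible, for every $\eta\le1/L$ and every $\tau$. Since $\chi\le\kappa^{-1/2}$, no such choice contracts $\Psi^r$ by a worst-case factor below $(1-\kappa^{-1/2})^2$. The constant $2$ in Theorem 3.5(c) is therefore sharp. For comparison, $(1-\kappa^{-1/2})^2$ is also the optimal asymptotic factor per gradient evaluation for centralized first-order methods in high dimension [21].

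## 5. Conclusion

The algorithm of [1] converges exactly for every closed convex regularizer and has linear speedup. After the regularizer is linearized in the local updates, a fixed number of plain gradient steps gives the optimal order $\sqrt\kappa$ of communication rounds. The same holds for SCAFFOLD with no modification. We have not determined whether Rule P is accelerated for general $g$, and our accelerated bound does not give a speedup in $n$.

## 6. Appendix

### 6.1 Derivation of (2) and preliminaries

Suppose $\sum_ic_i^r=0$, as holds for $r=1$. Step 2 gives $\hat z_{i,\tau}^r=x^r-T(G_i^r+c_i^r)$. Step 3 then gives $\bar x^{r+1}=x^r-\tilde\eta\bar G^r$, and step 4 gives $c_i^{r+1}=\bar G^r-G_i^r$. These corrections again sum to zero, so (2) follows by induction.

Fix a round $r$. Until we iterate over rounds, expectations are conditional on the start of round $r$. All second moments are finite because the gradients and proximal operators are Lipschitz. Define

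$$
h_i(y)=f_i(x^\star+y)-f_i(x^\star)-\langle\nabla f_i(x^\star),y\rangle,
$$

$$
D_i(u,y)=h_i(u)-h_i(y)-\langle\nabla h_i(y),u-y\rangle.
$$

Thus $h_i(0)=0$ and $\nabla h_i(0)=0$. As for any convex $L$-smooth function [22, Theorem 2.1.5],

$$
\frac1L\|\nabla h_i(u)-\nabla h_i(y)\|^2\le2D_i(u,y)\le L\|u-y\|^2. \tag{5}
$$

We drop the superscript $r$ from $e_i^r$ and $\xi_{i,t}^r$, and write

$$
y_0=x^r-x^\star,\qquad y_{i,t}=z_{i,t}^r-x^\star,\qquad p_{i,t}=\nabla h_i(y_{i,t}),
$$

$$
v_i=G_i^r-\nabla f_i(x^\star)=\frac1\tau\sum_{t<\tau}(p_{i,t}+\xi_{i,t}),\qquad \bar v=\frac1n\sum_iv_i.
$$

**Lemma 6.1.** *For $0\le\theta\le\tilde\eta^2$ and every $k\ge1$,*

$$
\Omega_\theta^k\le\|\bar x^k-x^\star+\tilde\eta\nabla f(x^\star)\|^2+\frac\theta n\sum_i\|c_i^k+\nabla f_i(x^\star)-\nabla f(x^\star)\|^2.
$$

*In particular,*

$$
\Omega_\theta^{r+1}\le\|y_0-\tilde\eta\bar v\|^2+\frac\theta n\sum_i\|v_i-\bar v\|^2. \tag{6}
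$$

*Proof.* The mean of the vectors $e_i^k$ is $u=s^k+\nabla f(x^\star)$, so

$$
\Omega_\theta^k=\|x^k-x^\star\|^2+\theta\|u\|^2+\frac\theta n\sum_i\|e_i^k-u\|^2.
$$

We have $s^k\in\partial g(x^k)$ and $-\nabla f(x^\star)\in\partial g(x^\star)$. Monotonicity of $\partial g$ gives $\langle u,x^k-x^\star\rangle\ge0$, so the first two terms sum to at most $\|x^k-x^\star+\tilde\eta u\|^2$. This is the first claim, since $x^k+\tilde\eta s^k=\bar x^k$. Taking $k=r+1$ and substituting (2) gives (6). ∎

### 6.2 Proof of Theorem 3.4

Put

$$
U=\frac1{n\tau}\sum_i\sum_{t<\tau}\mathbb E\|p_{i,t}\|^2,\qquad
\mathcal E=\frac1{n\tau}\sum_i\sum_{t<\tau}\mathbb E\|y_{i,t}-y_0\|^2,\qquad
C=\frac1n\sum_i\|e_i\|^2.
$$

We first bound the drift $\mathcal E$ without any bound on the subgradients.

**Lemma 6.2.** *Under either rule, $\mathcal E\le T^2\big(\frac32U+\frac{3\sigma^2}{2\tau b}+C\big)$.*

*Proof.* Since $s^r\in\partial g(x^r)$, we have $x^r=P_{t\eta g}(x^r+t\eta s^r)$ for every $t\ge1$. Under Rule P, nonexpansiveness of the proximal operator gives

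$$
\|y_{i,t}-y_0\|\le\|\hat z_{i,t}^r-x^r-t\eta s^r\|=\eta\Big\|\sum_{k<t}(p_{i,k}+\xi_{i,k}+e_i)\Big\|.
$$

Under Rule A this holds with equality. The errors $\xi_{i,k}$ are martingale differences, so

$$
\mathbb E\|y_{i,t}-y_0\|^2\le3\eta^2\Big(t\sum_{k<\tau}\mathbb E\|p_{i,k}\|^2+\frac{t\sigma^2}b+t^2\|e_i\|^2\Big).
$$

Average over $i$ and $t$, using $\frac1\tau\sum_{t<\tau}t\le\tau/2$ and $\frac1\tau\sum_{t<\tau}t^2\le\tau^2/3$. ∎

Next we use a three-point inequality, as in [4, 8]. By (5) and strong convexity,

$$
\begin{aligned}
2\langle p_{i,t},y_0\rangle&=2h_i(y_0)+2D_i(0,y_{i,t})-2D_i(y_0,y_{i,t})\\
&\ge\mu\|y_0\|^2+\frac1L\|p_{i,t}\|^2-L\|y_{i,t}-y_0\|^2.
\end{aligned}
$$

The noise has mean zero, so $2\mathbb E\langle\bar v,y_0\rangle\ge\mu\|y_0\|^2+U/L-L\mathcal E$. Assumption 3.3 and Jensen's inequality also give

$$
\mathbb E\|\bar v\|^2\le2U+\frac{2\sigma^2}{n\tau b},\qquad
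\frac1n\sum_i\mathbb E\|v_i-\bar v\|^2\le\frac1n\sum_i\mathbb E\|v_i\|^2\le2U+\frac{2\sigma^2}{\tau b}.
$$

Since $\theta=2\tilde\eta LT^2\le T^2/2\le\tilde\eta^2$, inequality (6) applies. Inserting these estimates and Lemma 6.2 yields

$$
\mathbb E\,\Omega_\theta^{r+1}\le(1-\mu\tilde\eta)\|y_0\|^2+\frac\theta2C-\Big(\frac{\tilde\eta}L-2\tilde\eta^2-\frac{11\theta}4\Big)U+\Big(\frac{2\tilde\eta^2}n+\frac{11\theta}4\Big)\frac{\sigma^2}{\tau b}.
$$

The bracket multiplying $U$ equals $\frac{\tilde\eta}L(1-2\tilde\eta L-\frac{11}2L^2T^2)$. It is positive because $LT\le L\tilde\eta\le\frac14$. Also $\frac12\le1-\mu\tilde\eta$. Therefore

$$
\mathbb E\,\Omega_\theta^{r+1}\le(1-\mu\tilde\eta)\,\Omega_\theta^r+\frac{\tilde\eta^2\sigma^2}{\tau b}\Big(\frac2n+\frac{6L\tilde\eta}{\eta_g^2}\Big).
$$

Taking total expectations and summing the geometric series proves the theorem. ∎

### 6.3 Proof of Theorem 3.5

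**Reduction to one worker.** Now $\tilde\eta=T$, and Rule A reads $y_{i,t+1}=y_{i,t}-\eta(p_{i,t}+\xi_{i,t}+e_i)$. Hence $y_0-Tv_i=y_{i,\tau}+Te_i$. Inequality (6) with $\theta=T^2$, together with (3), gives

$$
\Psi^{r+1}\le\frac1n\sum_i\|y_{i,\tau}+Te_i\|^2,\qquad \Psi^r=\frac1n\sum_i\big(\|y_0\|^2+T^2\|e_i\|^2\big). \tag{7}
$$

We compare the two sums term by term. Fix a worker, drop the index $i$, and put

$$
\phi(y)=h(y)+\langle e,y\rangle,\qquad q_t=\nabla\phi(y_t)=p_t+e.
$$

Then $y_{t+1}=y_t-\eta(q_t+\xi_t)$ and $\phi(0)=0$. The functions $\phi$ and $h$ have the same Bregman divergence $D$. Define

$$
w=y_\tau+Te,\qquad \psi=\|y_0\|^2+T^2\|e\|^2,\qquad \mathcal D=2Th(y_\tau)+2\eta\sum_{t<\tau}D(0,y_t).
$$

Our task is to bound $\|w\|^2$ in terms of $\psi$. Expanding the square gives

$$
\|w\|^2+2Th(y_\tau)=\|y_\tau\|^2+2T\phi(y_\tau)+T^2\|e\|^2. \tag{8}
$$

We use the following form of the Cauchy–Schwarz inequality. For $\beta_j,d_j\ge0$,

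$$
\|u_j\|^2\le\beta_jd_j\ \text{ for all }j\quad\Longrightarrow\quad\Big\|\sum_ju_j\Big\|^2\le\Big(\sum_j\beta_j\Big)\Big(\sum_jd_j\Big). \tag{9}
$$

The function $h-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. The left inequality of (5), applied to this function at the points $0$ and $y$ in both orders, gives

$$
\min\{2h(y),2D(0,y)\}\ge Q(y):=\mu\|y\|^2+\frac{\|\nabla h(y)-\mu y\|^2}{L-\mu}. \tag{10}
$$

For any real $a$, write $y-a\nabla h(y)=(1-a\mu)y-a(\nabla h(y)-\mu y)$. Then (9) gives

$$
\|y-a\nabla h(y)\|^2\le\beta(a)Q(y),\qquad \beta(a):=\frac1\mu-2a+La^2>0. \tag{11}
$$

**Exact gradients.** The next lemma uses a standard potential for gradient descent (see [19]) and retains its nonnegative remainders.

**Lemma 6.3.** *Let $\sigma=0$ and $K=\eta^2\big(\sum_{t=1}^{\tau-1}2t\|q_t\|^2+\tau\|q_\tau\|^2\big)$. Then*

$$
\|w\|^2+\mathcal D+K\le\psi,\qquad K\ge T^2\|q_\tau\|^2.
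$$

*Proof.* By (5) and $1/L\ge\eta$,

$$
\phi(y_t)-\phi(y_{t+1})\ge\eta\langle q_{t+1},q_t\rangle+\frac\eta2\|q_t-q_{t+1}\|^2=\frac\eta2\big(\|q_t\|^2+\|q_{t+1}\|^2\big).
$$

Let $V_t=\|y_t\|^2+2t\eta\phi(y_t)$. Since $\langle q_t,y_t\rangle=\phi(y_t)+D(0,y_t)$,

$$
\begin{aligned}
V_{t+1}-V_t&=-2\eta D(0,y_t)+\eta^2\|q_t\|^2+2(t+1)\eta\big(\phi(y_{t+1})-\phi(y_t)\big)\\
&\le-2\eta D(0,y_t)-t\eta^2\|q_t\|^2-(t+1)\eta^2\|q_{t+1}\|^2.
\end{aligned}
$$

Summing over $t<\tau$ and using (8) proves the first claim.

Adding the left inequality of (5) for the two orderings of $y_t,y_{t+1}$ gives $\langle q_t-q_{t+1},q_t\rangle\ge\|q_t-q_{t+1}\|^2$. Thus $\|q_{t+1}\|^2\le\langle q_t,q_{t+1}\rangle$, and $\|q_t\|$ is nonincreasing. The weights in $K$ sum to $\eta^2\tau^2$, which proves the second claim. ∎

*Proof of (a).* Write $w=(y_\tau-Tp_\tau)+Tq_\tau$. Since $\beta(T)/T=\rho^{-1}-2$, inequalities (10) and (11) give $\|y_\tau-Tp_\tau\|^2\le(\rho^{-1}-2)\mathcal D$. Also $\|Tq_\tau\|^2\le K$. By (9),

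$$
\|w\|^2\le(\rho^{-1}-1)(\mathcal D+K).
$$

Equivalently, $\|w\|^2\le(1-\rho)(\|w\|^2+\mathcal D+K)$. By Lemma 6.3 this is at most $(1-\rho)\psi$, and (7) proves (a). ∎

**Stochastic gradients.** We use the suffix-averaging argument of Shamir and Zhang [20]. It was used in [10] to obtain the same logarithmic factor for Option I of SCAFFOLD. Put $\nu=\eta^2\sigma^2/b$ and $\ell=\ln(1+LT)$.

**Lemma 6.4.** $\ \mathbb E\big[\|w\|^2+\mathcal D\big]\le\psi+\tau\nu\big(2+\frac52\ell\big)$.

*Proof.* Let $\mathbb E_t$ denote expectation given everything before step $t$. Smoothness and $\eta L\le1$ give

$$
2\eta\,\mathbb E_t[\phi(y_{t+1})-\phi(y_t)]\le-\eta^2\|q_t\|^2+\eta L\nu. \tag{12}
$$

For any $u$ determined before step $t$,

$$
\mathbb E_t\|y_{t+1}-u\|^2\le\|y_t-u\|^2-2\eta\big(\phi(y_t)-\phi(u)+D(u,y_t)\big)+\eta^2\|q_t\|^2+\nu.
$$

Adding (12) yields

$$
\mathbb E_t\big[\|y_{t+1}-u\|^2+2\eta(\phi(y_{t+1})-\phi(u))\big]+2\eta D(u,y_t)\le\|y_t-u\|^2+2\nu. \tag{13}
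$$

Let $a_t=2\eta\,\mathbb E\phi(y_t)$ and $S_k=\frac1k\sum_{t=\tau-k+1}^\tau a_t$. Fix $1\le k<\tau$. Summing (13) with $u=y_{\tau-k}$ over $t=\tau-k,\dots,\tau-1$ gives $S_k-a_{\tau-k}\le2\nu$. By (12), we have $a_{t+1}\le a_t+\eta L\nu$, so also $S_k-a_{\tau-k}\le\eta L\nu(k+1)/2$. Therefore

$$
S_k-S_{k+1}=\frac{S_k-a_{\tau-k}}{k+1}\le\nu\min\Big\{\frac2{k+1},\frac{\eta L}2\Big\}\le\frac{5\nu}2\cdot\frac{\eta L}{1+(k+1)\eta L}.
$$

The last step follows by treating $(k+1)\eta L\le4$ and $(k+1)\eta L>4$ separately. Summing over $k$ and comparing with an integral gives $a_\tau=S_1\le S_\tau+\frac52\nu\ell$.

Summing (13) with $u=0$ over all $t<\tau$ gives

$$
\mathbb E\|y_\tau\|^2+\tau S_\tau+2\eta\sum_{t<\tau}\mathbb ED(0,y_t)\le\|y_0\|^2+2\tau\nu.
$$

Substitute $\tau S_\tau\ge2T\,\mathbb E\phi(y_\tau)-\frac52\tau\nu\ell$ and apply (8). ∎

With noise, $\|q_t\|$ need not decrease. We therefore recover $w$ from the whole local trajectory.

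**Lemma 6.5.** *Let $\zeta=\frac{2\eta}{\tau+1}\sum_{t<\tau}(t+1)\xi_t$. Then $\mathbb E\|\zeta\|^2\le\frac43\tau\nu$, and on every sample path*

$$
\|w\|^2\le(5\rho^{-1}-1)\big(\mathcal D+\|\zeta\|^2\big).
$$

*Proof.* Orthogonality of martingale differences gives $\mathbb E\|\zeta\|^2\le\frac{4\nu}{(\tau+1)^2}\sum_{j=1}^\tau j^2\le\frac43\tau\nu$.

Multiply $y_t-y_{t+1}=\eta(p_t+\xi_t+e)$ by $t+1$ and sum over $t<\tau$:

$$
\sum_{t<\tau}y_t-\tau y_\tau=\eta\sum_{t<\tau}(t+1)(p_t+\xi_t)+\frac{\tau+1}2\,Te.
$$

Solving for $Te$ and adding $y_\tau$ gives

$$
w=\frac2{\tau+1}\sum_{t<\tau}\big(y_t-(t+1)\eta p_t\big)-\frac{\tau-1}{\tau+1}\,y_\tau-\zeta.
$$

We apply (9) to this decomposition. By (10) and (11), the $t$-th summand admits $d_t=2\eta D(0,y_t)$ and $\beta_t=\frac{4\beta((t+1)\eta)}{\eta(\tau+1)^2}$. These coefficients satisfy

$$
\sum_{t<\tau}\beta_t=\frac{4\tau^2}{(\tau+1)^2\mu T}-\frac{4\tau}{\tau+1}+\frac{2(2\tau+1)}{3(\tau+1)}LT\le\frac4{\mu T}-2+\frac43LT.
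$$

The term in $y_\tau$ admits $d=2Th(y_\tau)$ with coefficient $1/(\mu T)$. The last term admits $d=\|\zeta\|^2$ with coefficient $1$. All the coefficients together sum to at most $\frac5{\mu T}+\frac43LT-1\le5\rho^{-1}-1$. ∎

*Proof of (b).* Lemma 6.5 rearranges to $\|w\|^2\le(1-\rho/5)(\|w\|^2+\mathcal D+\|\zeta\|^2)$. Take expectations, apply Lemma 6.4, and average over the workers using (7):

$$
\mathbb E\,\Psi^{r+1}\le\Big(1-\frac\rho5\Big)\Psi^r+\frac{10}3(1+\ell)\tau\nu.
$$

Iterating over rounds leaves a residual of at most $\frac{50}3(1+\ell)\tau\nu/\rho$. Since $\tau\nu/\rho=(1+\mu LT^2)\eta\sigma^2/(\mu b)$, this proves (b). ∎

**The leading constant.** Part (c) needs a finer lower bound on $\mathcal D+K$.

*Proof of (c).* Put $\delta=\kappa^{-1/2}$ and $H=1+\ln\tau$, so that $\sum_{t=1}^\tau1/t\le H$. With $p=\nabla h(y)$, the inequality $2\mu\langle p,y\rangle\le\delta(\mu L\|y\|^2+\|p\|^2)$ gives

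$$
Q(y)=\frac{\mu L\|y\|^2+\|p\|^2-2\mu\langle p,y\rangle}{L-\mu}\ge\frac{\mu\|y\|^2+\|p\|^2/L}{1+\delta}.
$$

Let $m_t=1$ for $t<\tau$ and $m_\tau=\tau$, so that $\sum_{t=0}^\tau m_t=2\tau$. By (10), $\mathcal D\ge\eta\sum_{t=0}^\tau m_tQ(y_t)$. Since $\eta=1/L$, we obtain $(1+\delta)(\mathcal D+K)\ge A_1+A_2$, where

$$
A_1=\sum_{t=1}^\tau m_t\|\eta p_t\|^2+\frac23K,\qquad
A_2=\frac1\kappa\sum_{t=0}^\tau m_t\|y_t\|^2+\|\eta p_0\|^2+\frac13K.
$$

We use $A_1$ to control $e$. The definition of $K$ and the bound $K\ge T^2\|q_\tau\|^2$ together give $\frac23K\ge\sum_{t=1}^\tau m_t\frac t3\|\eta q_t\|^2$. Since $e=q_t-p_t$, inequality (9) gives

$$
\|p_t\|^2+\frac t3\|q_t\|^2\ge\frac{\|e\|^2}{1+3/t}\ge\Big(1-\frac3t\Big)\|e\|^2.
$$

Consequently,

$$
A_1\ge(2\tau-4-3H)\|\eta e\|^2\ge(2\tau-7H)\|\eta e\|^2. \tag{14}
$$

We use $A_2$ to control $y_0$. Average the identities $y_0=y_t+\eta\sum_{k<t}q_k$ with weights $m_t/(2\tau)$. For certain $\gamma_k\in[0,1]$, this gives

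$$
y_0=\frac1{2\tau}\sum_{t=0}^\tau m_ty_t+\gamma_0\eta p_0+\gamma_0\eta e+\sum_{k=1}^{\tau-1}\gamma_k\eta q_k.
$$

Apply (9) with coefficient $\kappa/(2\tau)$ for the first sum, $1$ for each of the next two terms, and $3/(2k)$ for the term in $q_k$. Since $\kappa\le\tau^2$,

$$
\|y_0\|^2\le\Big(\frac\kappa{2\tau}+2+\frac32H\Big)\big(A_2+\|\eta e\|^2\big)\le\frac{\tau+7H}2\big(A_2+\|\eta e\|^2\big). \tag{15}
$$

Combining (14) and (15),

$$
A_1+A_2\ge\frac{2\|y_0\|^2}{\tau+7H}+\frac{2\tau-8H}{\tau^2}\,T^2\|e\|^2\ge\Big(\frac2\tau-\frac{14H}{\tau^2}\Big)\psi.
$$

Finally, $1/\delta\le\tau\le(1+\delta)/\delta$, so

$$
\mathcal D+K\ge\Big(\frac{2\delta}{(1+\delta)^2}-14H\delta^2\Big)\psi\ge(2\delta-18H\delta^2)\,\psi.
$$

Lemma 6.3 and (7) now give (c). ∎

### 6.4 Proof of Corollary 3.6

Note that $\sigma^2/(\mu b)=\mu N\varepsilon$.

In case (i), the residual in Theorem 3.4 is at most $3.5\,\tilde\eta\mu N\varepsilon/(n\tau)\le\varepsilon/2$. Moreover, $1/(\mu\tilde\eta)=\max\{4\kappa,7N/(n\tau)\}$.

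In case (ii), we have $\mu LT^2\le1$ and $LT\le\sqrt\kappa$. The residual in Theorem 3.5(b) is thus at most $34\ell_\kappa\eta\mu N\varepsilon\le\varepsilon/2$. Moreover,

$$
\frac5\rho\le\frac{10}{\mu T}=10\max\Big\{\sqrt\kappa,\frac\kappa\tau,\frac{68\ell_\kappa N}\tau\Big\}.
$$

In both cases, the stated $R$ makes the geometric term at most $\varepsilon/2$. The claim follows because both Lyapunov functions dominate $\|x^{R+1}-x^\star\|^2$. ∎
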